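\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal First-Order Prediction-Correction Algorithms for\\ Time-Varying Smooth Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-varying non-convex objective sampled with period $h$ can be tracked with an average gradient norm of $O(h)$ when its time derivative is dominated by its gradient, as shown by Iwakiri, Kamijima, Ito and Takeda. We improve this rate for smoother objectives and determine the optimal rate at every order of smoothness. A momentum method with clipped velocity achieves $O(h^{4/3})$ when the third derivatives are bounded. A second method achieves $O(h^{3/2})$ when the fourth derivatives are bounded as well. Both make one first-order oracle call per round and need no convexity, Polyak--{\L}ojasiewicz or non-degeneracy condition. We prove matching lower bounds for deterministic first-order algorithms in high dimension. The optimal exponent of $h$ is $1$ with two derivatives, $4/3$ with three, and $3/2$ with any larger number.
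\end{abstract}

\section{Introduction}
Controllers, signal estimators and recommendation systems must keep acting while the cost they minimize drifts. Such tasks lead to the sequence of problems
\[
\underset{x\in\R^d}{\mathrm{minimize}}\ f(x;t_k),\qquad t_k:=kh,\quad k=0,1,2,\dots,
\]
where $h>0$ is the sampling period. In round $k$, a prediction-correction algorithm commits to a point $x_{k|k-1}$, gains access to $f(\cdot;t_k)$, and has time for only a few evaluations before it must commit again. For non-convex $f$, its accuracy is measured by
\[
\Err_K:=\frac1K\sum_{k=1}^K\|\nabla_xf(x_{k|k-1};t_k)\|,
\]
and the central question is how $\Err_K$ depends on $h$ when $K$ is large.

Iwakiri et al.~\cite{IKIT} proved that time-varying gradient descent (TVGD) attains $O(\sqrt h)$. Their main theorem gives $O(h)$ for an algorithm called FOA-Min, under the condition
\begin{equation}\label{eq:dom}
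|\nabla_t\bar f(x;t)|\le Z\|\nabla_x\bar f(x;t)\|,\qquad \bar f(x;t):=f(x;t)-\mathscr G(t),
\end{equation}
where $\mathscr G$ is some function of time that the algorithm does not know. This condition holds, for example, for every translated function $g(x-a(t))$ with bounded $\dot a$. To our knowledge, faster rates have so far required a non-degenerate target trajectory or similar structure. We show that smoothness alone is enough, and we find exactly how much it gives.

\subsection{Contributions}
Suppose that \eqref{eq:dom} holds and that the derivatives of $\bar f$ of orders $2,\dots,p+1$ are bounded. Our main result is that the optimal dimension-free long-run error of deterministic first-order algorithms is
\[
\Theta\big(h^{2q/(q+1)}\big),\qquad q:=\min\{p,3\}.
\]
Table~\ref{tab} compares this with the existing guarantees. The result has three parts.
\begin{itemize}
\item The Clipped Momentum algorithm (CM) uses one gradient of the current objective per round. It attains $O(h)$ under the assumptions of \cite{IKIT} and, with the same parameters, $O(h^{4/3})$ when $p\ge2$ (Theorem~\ref{thm:cm}).
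\item The Block Sweep algorithm (BS) attains $O(h^{3/2})$ when $p\ge3$, with no logarithmic factor (Theorem~\ref{thm:bs}). It also makes one call per round, but it uses function values and past objectives.
\item No deterministic algorithm with a bounded number of calls per round does better, even if it starts at a global minimizer (Theorem~\ref{thm:low}). In particular, additional smoothness is necessary for any improvement of the rate $O(h)$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Long-run average gradient norm for non-convex objectives.}\label{tab}
\begin{tabular}{l|c|c|c}
\toprule
Setting & Existing & Proposed & Lower bound\\ \midrule
\eqref{eq:dom}, $p=1$ & $O(h)$ \cite{IKIT} & $O(h)$, CM & $\Omega(h)$\\
\eqref{eq:dom}, $p=2$ & $O(h)$ \cite{IKIT} & $O(h^{4/3})$, CM & $\Omega(h^{4/3})$\\
\eqref{eq:dom}, $p\ge3$ & $O(h)$ \cite{IKIT} & $O(h^{3/2})$, BS & $\Omega(h^{3/2})$\\ \midrule
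bounded $\nabla_t\bar f$, $p\ge2$ & $O(\sqrt h)$ \cite{IKIT,SHARP} & $O(h^{4/7})$, CM & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Recent Work on Tracking and Non-Convex Acceleration}
Prediction-correction algorithms were developed for strongly convex objectives \cite{SMKLR}. Kamijima et al.~\cite{SHARP} obtained tracking errors of arbitrary order by extrapolating past solutions, provided that the target trajectory is smooth and the correction step converges linearly near it. For general non-convex functions their bound is $O(\sqrt h)$. More recent studies treat convex objectives without strong convexity \cite{APG} and non-convex composite objectives under a variation budget \cite{Hallak}. BS takes from Bastianello et al.~\cite{BCS} the idea of extrapolating the objective in time.

For a fixed objective, an $\varepsilon$-stationary point can be found with $O(\varepsilon^{-7/4})$ gradients when $p=2$ \cite{LiLin}, and with $\tilde O(\varepsilon^{-5/3})$ calls when $p=3$ \cite{guilty}. We borrow two ideas from this literature. The first is to keep the displacement in a ball and update it by a projected gradient step \cite{CMO}, with the gradient taken at an extrapolated point \cite{PJM}. The second is to convert a failed curvature test into a long descent step \cite{guilty}. These results, like the restart-free analyses \cite{OMT,US}, certify a selected or averaged point after many calls to one function. In our problem every prediction is charged, and the gradient drifts in one round by more than the target accuracy. We therefore estimate the acceleration of the iterates, which controls the gradients at the iterates themselves.

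Our lower bound uses the quartic chain and the resisting oracle of Carmon et al.~\cite{CDHS2}. Replacing each link of a chain by a long quadratic block is due to Zhou \cite{Zhou}, who proved that the static exponents $7/4$ and $5/3$ are optimal. A potential that is exactly quartic on a large core appears in \cite{Zhang}. A static hard instance is eventually solved, so the new task is to renew it indefinitely without violating \eqref{eq:dom}.

\subsection{Notation}
We write $\nabla_x$ and $\nabla_t$ for partial derivatives and $\nabla^j$ for the $j$th derivative in $z=(x,t)$. Norms are Euclidean or operator norms, and $A[w]^j:=A[w,\dots,w]$. The projection onto the ball $\{\|v\|\le r\}$ is $\Pi_r$. In the proofs, $C$ and $O(\cdot)$ stand for absolute constants that may change from line to line. An \emph{oracle call} in round $k$ returns $f(x;t_j)$ and $\nabla_xf(x;t_j)$ for one $x$ and one $j\le k$.

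\section{Preliminary}
\subsection{Assumptions}
\begin{assumption}[order $p$]\label{as}
There are a function $\mathscr G$ and constants $L>0$, $Z\ge1$ such that $\bar f$ is $p+1$ times differentiable on $\R^d\times[0,\infty)$ and
\begin{itemize}
\item[(i)] $\|\nabla^j\bar f\|\le L$ everywhere for $2\le j\le p+1$;
\item[(ii)] condition \eqref{eq:dom} holds everywhere;
\item[(iii)] $f(\cdot;t)$ attains its minimum for every $t$.
\end{itemize}
\end{assumption}

As observed in \cite{IKIT}, the optimal value $\bar f^*(t)$ is then constant. Indeed, $\nabla\bar f$ vanishes at a minimizer by (ii), so $\bar f^*(s)\le\bar f^*(t)+\frac L2(s-t)^2$ for all $s,t$. We denote the initial gap by $\Delta:=\bar f(x_{0|-1};0)-\bar f^*$. The descent lemma gives $\|\nabla_xf(x_{0|-1};0)\|^2\le2L\Delta$.

\subsection{The FOA-Min Algorithm}
FOA-Min corrects $x_{k|k-1}$ to $x_k$ by a gradient step. It then moves a distance $\zeta h$, with $\zeta\ge Z$, along $-\nabla_xf(x_k;t_k)$, unless that gradient is very small. The $O(h)$ bound in \cite[Section~4.3]{IKIT} is proved under Assumption~\ref{as} with $p=1$, together with a bound on $|\nabla_t\bar f|$.

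This algorithm does not benefit from further smoothness. Take $f(x;t)=g(x-t)$ with $g$ smooth and $g(u)=u^2/2$ near $0$, start at $0$, and use stepsize $1$. For small $h$ every correction is exact, so no prediction move is made and $\Err_K=h$.

\section{Analysis of a Momentum Recursion}\label{sec:rec}
Both proposed algorithms run the same recursion in space-time. Let $F(x,t)$ satisfy $\|\nabla^jF\|\le1$ for $2\le j\le p+1$. Fix a radius $r>0$, frictions $\theta_k\ge0$, and time speeds $\eta_k=\eta_0+\kappa k$ with $|\eta_k|,|\kappa|\le r$. Write
\[
\nabla F(z_k)=(g_k,\gamma_k),\quad w_k=(v_k,\eta_k),\quad a_k=v_k-v_{k-1},\quad b_k=w_k-w_{k-1}=(a_k,\kappa).
\]
Starting from $z_0$ and $v_{-1}=v_0=0$, the recursion is
\begin{equation}\label{eq:rec}
z_{k+1}=z_k+w_k+\tfrac12b_k\quad(k\ge0),\qquad v_k=\Pi_r\Big(\frac{v_{k-1}-g_k}{1+\theta_k}\Big)\quad(k\ge1).
\end{equation}
Every step has length at most $3r$. For $k\ge1$, the projection gives a normal vector $\nu_k$ with
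\begin{equation}\label{eq:nu}
g_k=-a_k-\theta_kv_k-\nu_k,\qquad \ip{\nu_k}{v_k}=r\|\nu_k\|,\qquad \ip{\nu_k}{v-v_k}\le0\ \text{ for }\|v\|\le r.
\end{equation}
In particular,
\begin{equation}\label{eq:g}
\|g_k\|\le\|\nu_k\|+\|a_k\|+\theta_kr.
\end{equation}
Let $P_k,Q_k,T_k$ denote $\nabla^jF(z_k)[w_k]^j$ for $j=1,2,3$. Put $H_k:=\nabla^2F(z_k)$ and $y_{k+1}:=z_k+\frac12(b_k+w_k)$. We use two energies, one for the velocity and one for the acceleration:
\[
U_k:=F(y_{k+1})+\tfrac12\|v_k\|^2-\tfrac14Q_k,\qquad
E_k:=\|a_k\|^2+Q_k-\tfrac12H_k[b_k]^2-2\kappa\gamma_k .
\]

\begin{lemma}\label{lem:en}
Let $\mu=r^2$ if $p=1$ and $\mu=r^3$ if $p\ge2$. For $k\ge1$,
\begin{equation}\label{eq:U}
U_k-U_{k-1}\le-r\|\nu_k\|+\eta_k\gamma_k+\kappa^2+C\mu .
\end{equation}
If $p\ge2$, then also
\begin{align}
E_{k+1}-E_k&\le-2\theta_{k+1}\|a_{k+1}\|^2+2r|\theta_{k+1}-\theta_k|\,\|a_{k+1}\|+R_k,\label{eq:E}\\
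P_{k+1}-P_k&\ge\tfrac12Q_{k+1}+\tfrac34Q_k-\tfrac14Q_{k-1}-|\kappa\gamma_k|-C\big(\|b_k\|^2+\|b_{k+1}\|^2+\theta_k^2r^2+r^3\big),\label{eq:P}
\end{align}
where $R_k=O(r^3)$. If $p\ge3$, then $R_k=T_k+O(r^2\|b_k\|+r^2\|b_{k+1}\|+r^4)$.
\end{lemma}

\begin{proof}
We have $y_k=z_k+\frac12(b_k-w_k)$. Taylor expansion at $z_k$ and polarization give
\[
F(y_{k+1})-F(y_k)=P_k+\tfrac12H_k[b_k,w_k]+O(\mu)=P_k+\tfrac14\big(Q_k-Q_{k-1}+H_k[b_k]^2\big)+O(\mu).
\]
By \eqref{eq:nu}, $P_k\le\frac12(\|v_{k-1}\|^2-\|v_k\|^2-\|a_k\|^2)-r\|\nu_k\|+\eta_k\gamma_k$. Since $H_k[b_k]^2\le\|a_k\|^2+\kappa^2$, inequality \eqref{eq:U} follows.

Next, subtract the equations \eqref{eq:nu} for $k+1$ and $k$, and take the inner product with $2a_{k+1}$. Since $\ip{\nu_{k+1}-\nu_k}{a_{k+1}}\ge0$, we obtain
\begin{multline}\label{eq:diff}
\|a_{k+1}\|^2-\|a_k\|^2+\|a_{k+1}-a_k\|^2+2\ip{g_{k+1}-g_k}{a_{k+1}}\\
\le-2\theta_{k+1}\|a_{k+1}\|^2+2r|\theta_{k+1}-\theta_k|\,\|a_{k+1}\|.
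\end{multline}
Let $A$ be the average of $\nabla^2F$ over $[z_k,z_{k+1}]$. For a symmetric form $M$, put $q_j(M):=M[w_j]^2-\frac12M[b_j]^2$. Then
\begin{align*}
2\ip{g_{k+1}-g_k}{a_{k+1}}+2\kappa(\gamma_{k+1}-\gamma_k)&=2A[w_k+\tfrac12b_k,\,b_{k+1}]\\
&=q_{k+1}(A)-q_k(A)-\tfrac12A[b_{k+1}-b_k]^2,
\end{align*}
where the second equality follows by expanding $w_{k+1}=w_k+b_{k+1}$. The last term is absorbed by $\|a_{k+1}-a_k\|^2=\|b_{k+1}-b_k\|^2$ in \eqref{eq:diff}. This proves \eqref{eq:E} with
\[
R_k=q_{k+1}(H_{k+1}-A)+q_k(A-H_k).
\]
Both $H_{k+1}-A$ and $A-H_k$ are $O(r)$. If $p\ge3$, both equal $\frac12\nabla^3F(z_k)[w_k+\frac12b_k]+O(r^2)$. This gives the two estimates of $R_k$.

Finally,
\[
P_{k+1}-P_k=A[\tfrac32w_k-\tfrac12w_{k-1},\,w_{k+1}]+\ip{g_k}{a_{k+1}}+\kappa\gamma_k .
\]
By polarization, the first term is $\frac12Q_{k+1}+\frac34Q_k-\frac14Q_{k-1}+O(\|b_k\|^2+\|b_{k+1}\|^2+r^3)$. By \eqref{eq:nu}, the second is at least $-\ip{a_k+\theta_kv_k}{a_{k+1}}$. This proves \eqref{eq:P}.
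\end{proof}

\section{Proposed Methods}
\subsection{Clipped Momentum Algorithm}
Algorithm~\ref{alg:cm} keeps the $O(h)$ prediction radius of FOA-Min but learns the prediction direction over many rounds. Friction $\theta$ causes a lag of order $\theta r$, while \eqref{eq:E} bounds the typical acceleration by $\sqrt{r^3/\theta}$. The two balance at $\theta=r^{1/3}$.

\begin{algorithm}[h]
\caption{Clipped Momentum (CM)}\label{alg:cm}
\begin{algorithmic}[1]
\REQUIRE Initial solution $x_{0|-1}$, smoothness constant $L$, radius $r\le1$
\STATE Set $\theta=r^{1/3}$, $v_0=0$ and $x_{1|0}=x_{0|-1}$
\FOR{$k=1,2,\dots$}
\STATE $v_k=\Pi_r\big((v_{k-1}-L^{-1}\nabla_xf(x_{k|k-1};t_k))/(1+\theta)\big)$
\STATE Correct: $x_k=x_{k|k-1}+\frac12(v_k-v_{k-1})$
\STATE Predict: $x_{k+1|k}=x_k+v_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cm}
Suppose that Assumption~\ref{as} holds, and run CM with $r=2Zh\le1$. For every $K\ge1/r$,
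\[
\Err_K\le\frac{2\Delta}{ZhK}+
\begin{cases}CL\,Zh&\text{if }p=1,\\ CL\,(Zh)^{4/3}&\text{if }p\ge2.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $F(x,s):=\bar f(x;s/(2Z))/L$. Then CM is the recursion \eqref{eq:rec} with $z_k=(x_{k|k-1},kr)$, $\eta_k=r$ and $\kappa=0$. Moreover, $|\gamma_k|\le\frac12\|g_k\|$. Inequalities \eqref{eq:U} and \eqref{eq:g} yield
\[
U_k-U_{k-1}\le-\tfrac r2\|g_k\|+r\|a_k\|+\theta r^2+C\mu .
\]
Since $y_1=(x_{0|-1},r/2)$ and $\|g_0\|^2\le2\Delta/L$, we have $U_0\le F(z_0)+\Delta/L+Cr^2$. We also have $U_K\ge\min F-Cr^2$. Summing over $k$ gives
\[
\frac{\Err_K}{L}\le\frac{4\Delta}{LrK}+\frac2K\sum_{k=1}^K\|a_k\|+C\Big(\frac rK+\theta r+\frac\mu r\Big).
\]
If $p=1$, the claim follows from $\|a_k\|\le2r$. If $p\ge2$, summing \eqref{eq:E} and using $|E_k|\le Cr^2$ gives
\[
\theta\sum_{k=1}^K\|a_k\|^2\le C(r^2+Kr^3)\le CKr^3 .
\]
By the Cauchy--Schwarz inequality, the mean of $\|a_k\|$ is at most $C\sqrt{r^3/\theta}=Cr^{4/3}$.
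\end{proof}

With a larger radius, CM also improves the $O(\sqrt h)$ bounds that do not assume \eqref{eq:dom}.

\begin{corollary}
Suppose that Assumption~\ref{as}(i) and (iii) hold with $p=2$, and that $|\nabla_t\bar f|\le G$. Then CM with $r=h^{3/7}\le1$ satisfies $\limsup_{K\to\infty}\Err_K\le(2G+CL)h^{4/7}$.
\end{corollary}

\begin{proof}
Repeat the proof with $F(x,s)=\bar f(x;sh/r)/L$. Now $\eta_k\gamma_k\le Gh/L$ and $U_K\ge\min F(\cdot,0)-(K+1)Gh/L-Cr^2$. Hence $\limsup_K\Err_K\le2Gh/r+CLr^{4/3}$.
\end{proof}

\subsection{Block Sweep Algorithm}\label{sec:bs}
Let $p=3$. The term that limits CM is the cubic term $T_k$ in \eqref{eq:E}. When the fourth derivatives are bounded, either $T_k$ is controlled by $Q_k$, or the tangent line $z_k+\sigma w_k$ contains a much lower point. That point may belong to a different time. BS restarts there with a larger time scale, which is cheaper to run and whose larger error is paid for by the decrease just found.

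The algorithm involves absolute constants $c\ge1$, $\epsilon\le1/2$, $B\ge c^2$, $C_0$ and $C_1\ge1$, which are fixed in the analysis. Until Theorem~\ref{thm:bs}, the generic constant $C$ does not depend on $\epsilon$, $B$ or $C_1$.

\paragraph{Normalization.} We work with $F(x,t):=\bar f(x;\epsilon t/Z)/(C_0L)$ and rescale $f$ and $\mathscr G$ in the same way. In the rest of this section, except in the statement of Theorem~\ref{thm:bs}, $h$ denotes the rescaled period, which is $Z/\epsilon$ times the original one. We have $|\nabla_tF|\le\epsilon\|\nabla_xF\|$.

\paragraph{Model.} Given $t^*\ge4$ and $0<\tau\le1$, let $\hat F$ be the cubic interpolant of $F$ in $t$ at the times $t^*-j\tau$, $j=1,\dots,4$. If $C_0$ is large enough, Lemma~\ref{lem:model} in the appendix shows that on the slab $|t-t^*|\le4\tau$,
\begin{equation}\label{eq:model}
\|\nabla^j\hat F\|\le1\ \ (j=2,3,4),\qquad|\hat F-F|\le\tau^4,\qquad\|\nabla\hat F-\nabla F\|\le\tfrac12\tau^3 .
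\end{equation}
Consequently, $|\nabla_t\hat F|\le\epsilon\|\nabla_x\hat F\|+\tau^3$ on the slab. The algorithm can evaluate only the interpolant of $f$, which is $\hat f=\hat F+\Gamma(t)$ for an unknown cubic $\Gamma$. One evaluation of $\hat f$ and $\nabla\hat f$ costs four oracle calls.

\paragraph{Sweep.} A sweep starts at a point $z_0$ whose time $s_0$ satisfies $|s_0-t^*|\le\tau$. It runs \eqref{eq:rec} on $\hat F$ with
\[
n=\lceil1/\tau\rceil,\qquad r=2\tau/n,\qquad\theta_k=c/k,\qquad\eta_k=\kappa k,\qquad\kappa=\pm r/n,\qquad D:=Br^2 .
\]
The sign of $\kappa$ makes it a forward or a backward sweep. The time of $z_k$ is $s_k=s_0+\kappa k^2/2$, so $s_n=s_0\pm\tau$. For $k\le n$ and $|\sigma|\le k$, the points $y_{k+1}$ and $z_k+\sigma w_k$ have times within $3\tau$ of $s_0$ and thus lie in the slab. We will use the following bounds, valid for $1\le k\le n$, without further comment:
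\[
\tau^2\le r\le2\tau^2,\qquad r\le4/k^2,\qquad\tau^3\le2r/k,\qquad|\kappa|\le r/k,\qquad\theta_kr\le\sqrt D/k .
\]

For $k\ge4$ the sweep estimates $\varphi_k(\sigma):=\hat F(z_k+\sigma w_k)-\hat F(z_k)$ as follows. Let $j=\lfloor k/4\rfloor$, and let $\tilde\Gamma$ be a cubic with $\tilde\Gamma'(s_i)=\nabla_t\hat f(z_i)$ for $i=j,2j,3j$. The estimate $\tilde\varphi_k$ is the cubic that interpolates
\[
\sigma\mapsto(\hat f-\tilde\Gamma)(z_k+\sigma w_k)-(\hat f-\tilde\Gamma)(z_k)\qquad\text{at }\sigma=-k,\ 0,\ k/2,\ k .
\]

\begin{algorithm}[h]
\caption{Sweep from $z_0$ at scale $\tau$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE If $\|g_0\|^2>D$, return the \emph{descent point} $z_0-(g_0,0)$
\FOR{$k=1,\dots,n$}
\STATE Compute $z_k$ and $v_k$ by \eqref{eq:rec}
\STATE If $k\ge4$ and $\min_{|\sigma|\le k}\tilde\varphi_k(\sigma)<-D$, return the \emph{descent point} $z_k+\sigma w_k$ for a minimizer $\sigma$
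\ENDFOR
\STATE Return the polygonal \emph{path} $(x(t),t)$ through $z_0,\dots,z_n$
\end{algorithmic}
\end{algorithm}

\paragraph{Blocks.} Let $m=\lceil C_1h^{-1/2}\rceil$ and $\tau_0=mh$, and assume that $h$ is so small that $\tau_0\le1$. Divide time into blocks $[t^*,t^*+\tau_0)$ of $m$ rounds. In the blocks with $t^*<4$, BS predicts $x_{0|-1}$, and this point is also the first \emph{anchor}. The predictions for each later block are computed by Algorithm~\ref{alg:bs} during the preceding block. All calls concern sampling times no later than $t^*-\tau_0$, which are available by then.

\begin{algorithm}[h]
\caption{Block Sweep (BS), one block}\label{alg:bs}
\begin{algorithmic}[1]
\REQUIRE Block start $t^*$, anchor $x$
\STATE Set $z=(x,t^*)$ and $\tau=\tau_0$
\WHILE{$\tau\le1$}
\STATE Run the forward and the backward sweep from $z$ at scale $\tau$
\STATE If both return paths, take the predictions $x(t)$ and the new anchor $x^+=x(t^*+\tau_0)$ from them, and stop
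\STATE Replace $z$ by a returned descent point and $\tau$ by $4\tau$
\ENDWHILE
\STATE Write $z=(x',s)$, and use $x^+=x'-\nabla_xF(x',t^*-\tau_0)$ for all predictions and as the new anchor
\end{algorithmic}
\end{algorithm}

A descent point lies within time $3\tau$ of the start of its sweep. By induction, the time $s$ of $z$ always satisfies $[t^*,t^*+\tau_0]\subset[s-\tau,s+\tau]$. Hence the sweeps are well defined, and the two paths cover the block.

\subsection{Convergence Error Analysis of the Block Sweep Algorithm}
Consider a sweep with $\|g_0\|^2\le D$. We call an index $k\in\{1,\dots,n\}$ \emph{regular} if
\[
\pi_k(\sigma):=P_k\sigma+\tfrac12Q_k\sigma^2+\tfrac16T_k\sigma^3\ge-2D\qquad\text{for all }|\sigma|\le k .
\]
The key fact is that the acceleration and the gradient decay like $1/k$ as long as the indices are regular.

\begin{lemma}\label{lem:reg}
There is an absolute constant $c$ with the following property. If the indices $1,\dots,K$ are regular, then
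\[
\|a_K\|\le\frac{C\sqrt D}{K},\qquad\|\nabla\hat F(z_K)\|\le\frac{CD}{rK}.
\]
\end{lemma}

\begin{proof}
The constants $C$ do not depend on $c$ until $c$ is chosen in Step~3. For $1\le k\le K$, put
\[
\bar Q_k:=Q_k+5D/k^2,\qquad X_k:=\|a_k\|^2+\bar Q_k .
\]
Also put $\bar Q_0:=Q_0=0$.

\emph{Step 1: consequences of regularity.} Regularity at $\pm\sigma$ gives
\[
|P_k\sigma+\tfrac16T_k\sigma^3|\le2D+\tfrac12Q_k\sigma^2\qquad(0<\sigma\le k).
\]
Taking $\sigma=k$ shows that $\bar Q_k\ge D/k^2$. Combining $\sigma=k$ and $\sigma=k/2$ to eliminate $P_k$, and then taking $\sigma=(D/\bar Q_k)^{1/2}\le k$, we obtain
\begin{equation}\label{eq:TP}
|T_k|\le C\bar Q_k/k,\qquad|P_k|\le C\sqrt{DX_k}.
\end{equation}
By \eqref{eq:nu} and \eqref{eq:g}, $\ip{g_k}{v_k}\le-r\|g_k\|+2r\|a_k\|+\theta_kr^2$. Moreover, $\eta_k\gamma_k\le\frac r2\|g_k\|+r\tau^3$. Therefore
\[
\tfrac r2\|g_k\|\le|P_k|+2r\|a_k\|+\theta_kr^2+r\tau^3 .
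\]
Using $D/k\le\sqrt{DX_k}$, we conclude that
\begin{equation}\label{eq:grad}
r\|\nabla\hat F(z_k)\|\le C\sqrt{DX_k},\qquad|\kappa\gamma_k|\le C\sqrt{DX_k}/k .
\end{equation}
It follows that
\begin{equation}\label{eq:EX}
\tfrac12X_k-C\sqrt{DX_k}/k\le E_k\le CX_k .
\end{equation}
By \eqref{eq:grad}, it suffices to prove $X_K\le CD/K^2$. This is immediate for $K=1$, so let $K\ge2$ and define
\[
S:=\sum_{k=1}^{K-1}k^2X_k,\qquad Y:=\sum_{k=1}^Kk^2\|a_k\|^2 .
\]

\emph{Step 2: the acceleration controls the curvature.} For $1\le k<K$, \eqref{eq:P} and \eqref{eq:grad} give
\[
\tfrac12\bar Q_{k+1}+\tfrac34\bar Q_k-\tfrac14\bar Q_{k-1}\le P_{k+1}-P_k+C\big(\|a_k\|^2+\|a_{k+1}\|^2+\sqrt{DX_k}/k\big).
\]
Multiply by $k^2$ and sum. For $2\le j<K$, the coefficient of $\bar Q_j$ on the left is at least
\[
\tfrac12(j-1)^2+\tfrac34j^2-\tfrac14(j+1)^2\ge\tfrac14j^2 .
\]
The coefficient of $\bar Q_K$ is non-negative, and $\bar Q_1\le CD$. On the right,
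\[
\sum_{k<K}k^2(P_{k+1}-P_k)=(K-1)^2P_K-\sum_{k<K}(2k-1)P_k .
\]
Using \eqref{eq:TP} and $\sum_{k<K}k\sqrt{DX_k}\le\sqrt{DKS}$, we get $S\le C(Y+D+K^2\sqrt{DX_K}+\sqrt{DKS})$. Since $DK\le K^2\sqrt{DX_K}$, this implies
\begin{equation}\label{eq:S}
S\le C\big(Y+K^2\sqrt{DX_K}\big).
\end{equation}

\emph{Step 3: the friction controls the acceleration.} In \eqref{eq:E}, we have $2\theta_{k+1}\ge c/k$ and
\[
2r|\theta_{k+1}-\theta_k|\,\|a_{k+1}\|\le\frac{\|a_{k+1}\|^2}{k}+\frac{D}{k^3}.
\]
To bound $R_k$, use \eqref{eq:TP}, $r^4\le CD/k^3$, and $r^2\|b_i\|\le C(\|a_i\|^2/k+D/k^3)$ for $i=k,k+1$. This gives
\[
E_{k+1}-E_k\le-\frac{c-C}{k}\|a_{k+1}\|^2+\frac CkX_k .
\]
Multiply by $k^3$ and sum over $1\le k<K$. By summation by parts, $E_k\le CX_k$ and $c\|a_1\|^2\le D$, we obtain for $c\ge C$ that
\[
(K-1)^3E_K\le CS+CD-\tfrac14(c-C)Y .
\]
Insert \eqref{eq:S} and fix $c$ so large that the coefficient of $Y$ is non-positive. Then $E_K\le C\sqrt{DX_K}/K$. Now \eqref{eq:EX} gives $X_K\le C\sqrt{DX_K}/K$, which is the required bound.
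\end{proof}

\begin{lemma}\label{lem:sweep}
If $\epsilon$ is small enough and $B$ is large enough, a sweep makes $O(1/\tau)$ oracle calls and has one of the following outcomes.
\begin{itemize}
\item[(a)] It returns a descent point $z'$ with $F(z')\le F(z_0)-\frac14B\tau^4$.
\item[(b)] It returns a path along which
\[
F(x(t),t)\le F(z_0)+C\sqrt B\,\tau^4,\qquad
\|\nabla_xF(x(t),t)\|\le CB\min\big\{\tau^2,\ \tau^{7/2}|t-s_0|^{-1/2}\big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Each of the $n\le2/\tau$ steps uses a bounded number of calls. By \eqref{eq:model} and $D\ge B\tau^4$, outcome (a) holds for $B\ge8$ whenever $\hat F(z')\le\hat F(z_0)-D/2$. This covers the return in Line~1. Assume from now on that $\|g_0\|^2\le D$, so that
\begin{equation}\label{eq:crude}
\|\nabla\hat F(z_k)\|\le3\sqrt D+3kr .
\end{equation}

\emph{Step 1: every index that passes the test is regular.} For $k\le3$, \eqref{eq:crude} gives $|\pi_k|\le Cr\sqrt D$ on $[-k,k]$, so $k$ is regular when $B$ is large.

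Let $k\ge4$, and suppose that all smaller indices are regular. For $i=j,2j,3j$, Lemma~\ref{lem:reg} gives
\[
|(\tilde\Gamma-\Gamma)'(s_i)|=|\gamma_i|\le\epsilon\|g_i\|+\tau^3\le C(\epsilon D+r^2)/(rk).
\]
The three nodes are $s_0+\frac12\kappa j^2\{1,4,9\}$. Since $k\le7j$, the times of the points $z_k+\sigma w_k$, $|\sigma|\le k$, are within $C|\kappa|j^2$ of $s_0$. The quadratic $(\tilde\Gamma-\Gamma)'$ therefore obeys the same bound at those times, with a larger $C$. Those times differ from $s_k$ by at most $rk$, so $\tilde\Gamma-\Gamma$ varies over them by at most $C(\epsilon D+r^2)$.

Taylor's theorem gives $|\varphi_k-\pi_k|\le C(rn)^4\le Cr^2$ on $[-k,k]$. Since the interpolation reproduces cubics and has a bounded norm, we conclude that
\[
|\tilde\varphi_k-\varphi_k|+|\varphi_k-\pi_k|\le C(\epsilon D+r^2)\le D/4\qquad\text{on }[-k,k],
\]
provided that $\epsilon$ is small and $B$ is large. If the sweep does not return at step $k$, then $k$ is regular. If it returns $z'$ at step $k$, then $\hat F(z')\le\hat F(z_k)-\frac34D$.

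\emph{Step 2: the value barely increases.} Suppose that $1,\dots,K$ are regular. Combine \eqref{eq:U}, \eqref{eq:g} and Lemma~\ref{lem:reg}, and recall that $|\eta_k|=rk/n\le r$. This gives
\[
U_K-U_0\le\sum_{k=1}^K\Big[\frac{rk}{n}\big(\|a_k\|+\theta_kr+\tau^3\big)+\kappa^2+Cr^3\Big]\le Cr\sqrt D .
\]
The gradual increase of the time speed is what avoids a harmonic sum here. By \eqref{eq:crude}, $U_0=\hat F(y_1)\le\hat F(z_0)+Cr\sqrt D$. Hence $\hat F(y_{K+1})\le\hat F(z_0)+Cr\sqrt D$.

We also have $\|\nabla\hat F(z_K)\|\le C\sqrt D$, by \eqref{eq:crude} if $K\le\sqrt B$ and by Lemma~\ref{lem:reg} otherwise. Since $y_{K+1}$ is within $3r$ of $z_K$, we obtain
\begin{equation}\label{eq:val}
\hat F\le\hat F(z_0)+Cr\sqrt D\quad\text{at all points of the slab within distance $3r$ of }z_K .
\end{equation}
For $K=0$ the same bound follows from \eqref{eq:crude}.

\emph{Step 3: conclusion.} Take $B$ so large that $Cr\sqrt D\le D/4$ in \eqref{eq:val}. If the sweep returns $z'$ at step $k$, then \eqref{eq:val} with $K=k-1$ and Step~1 give $\hat F(z')\le\hat F(z_0)-D/2$. This proves (a).

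Otherwise all indices are regular, and the value bound in (b) follows from \eqref{eq:val} and \eqref{eq:model}. On the segment $[z_k,z_{k+1}]$, the gradient $\nabla_x\hat F$ differs from the linear interpolant of $g_k$ and $g_{k+1}$ by $O(r^2)$. Lemma~\ref{lem:reg}, the bound on $g_0$ and \eqref{eq:model} then give $\|\nabla_xF\|\le CBr/(k+1)$ on this segment. There we also have $|t-s_0|\le\tau(k+1)^2/n^2\le\tau^3(k+1)^2$. The gradient bound in (b) follows.
\end{proof}

\begin{theorem}\label{thm:bs}
Suppose that Assumption~\ref{as} holds with $p\ge3$ and that $Zh\le1/C$. Then BS makes at most one oracle call per round, and for every $K\ge1$,
\[
\Err_K\le C\Big(\frac{\Delta+L}{ZhK}+L\,(Zh)^{3/2}\Big).
\]
\end{theorem}

\begin{proof}
We use the normalized units. The scales in one block are $4^i\tau_0$, so the block needs at most $C/\tau_0=C/(mh)$ calls. This is at most $m$ when $C_1$ is large, and the calls can be spread over the $m$ rounds of the preceding block.

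Let $W$ be the sum of $\|\nabla_xF\|$ over the predictions of a block. Let $z$ and $\tau$ have their final values in Algorithm~\ref{alg:bs}, and let $s$ be the time of $z$. We claim that
\begin{equation}\label{eq:block}
F(x^+,t^*+\tau_0)+hW/B\le F(z)+C\sqrt B\,\tau^4 .
\end{equation}

Suppose first that two paths were returned. In Lemma~\ref{lem:sweep}(b), use the bound $\tau^2$ for the sampling time nearest to $s$ on each side, and compare the remaining terms with an integral. Since $h\le\tau_0^2\le\tau^2$,
\[
hW\le CB\Big(h\tau^2+\int_0^\tau\tau^{7/2}u^{-1/2}\,du\Big)\le CB\tau^4 .
\]
Together with the value bound in Lemma~\ref{lem:sweep}(b), this proves \eqref{eq:block}.

Otherwise $1<\tau\le4$ and $|s-t^*|\le4$. Put $\rho:=\|\nabla_xF(x',t^*-\tau_0)\|$. At $x'$ and $x^+$, and at all times within $5$ of $t^*$, the gradient of $F$ is $O(\rho+1)$. The gradient step lowers $F(\cdot,t^*-\tau_0)$ by at least $\rho^2/2$. The left side of \eqref{eq:block} is therefore at most
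\[
F(z)+C(\rho+1)-\rho^2/2\le F(z)+C,
\]
which proves \eqref{eq:block} in this case as well.

If $\tau=\tau_0$, then $z=(x,t^*)$. If $\tau>\tau_0$, Lemma~\ref{lem:sweep}(a) gives $F(z)\le F(x,t^*)-\frac14B(\tau/4)^4$, and this decrease exceeds $C\sqrt B\tau^4$ once $B$ is large. We now fix $B$ and $C_1$ and absorb all constants into $C$. In both cases,
\[
F(x^+,t^*+\tau_0)+hW/B\le F(x,t^*)+C\tau_0^4 .
\]
This inequality telescopes over the blocks.

It remains to account for the initial period, which ends by time $5$. Let $\Delta':=\Delta/(C_0L)$. During this period, $\|\nabla_xF(x_{0|-1},t)\|\le\sqrt{2\Delta'}+5$. Hence the first anchor has gap $O(\Delta'+1)$, and the initial predictions contribute $O(\Delta'+1)/h$ to the sum of gradient norms. At most $Kh/\tau_0+1$ blocks are needed, so
\[
h\sum_{k=1}^K\|\nabla_xF(x_{k|k-1},kh)\|\le C(\Delta'+1)+CKh\tau_0^3 .
\]
Since $\tau_0\le C\sqrt h$, undoing the normalization proves the theorem.
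\end{proof}

\section{Lower Bounds}
We consider deterministic algorithms that are defined in every dimension and start at $x_{0|-1}=0$. Their queries and predictions may be arbitrary points.

\begin{theorem}\label{thm:low}
Fix integers $p,J\ge1$, and let $q=\min\{p,3\}$. There is $c_{p,J}>0$ such that the following holds for every $h\in(0,1]$ and all sufficiently large $K$. For every deterministic algorithm that makes at most $J$ oracle calls per round, there are a dimension $d$ and a $C^\infty$ function $f$ such that
\begin{itemize}
\item[(a)] Assumption~\ref{as} holds with $L=Z=1$ and $\mathscr G=0$, and moreover $|\nabla_tf|\le1$ and $\Delta=0$;
\item[(b)] $\Err_K\ge c_{p,J}\,h^{2q/(q+1)}$.
\end{itemize}
\end{theorem}

The hard function repeatedly switches on a chain, holds it for less time than the algorithm needs to traverse it, and switches it off. Condition \eqref{eq:dom} survives because the chain has a single stationary point throughout this process.

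\subsection{A Chain with Variable Amplitude}
Fix a smooth even function $\xi:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Fix a smooth, odd, non-decreasing function $\psi$ that vanishes on $[-1,1]$ and equals $1$ on $[2,\infty)$. For an integer $n\ge2$ and $\lambda\in[0,1]$, define
\begin{gather*}
\phi_i(u):=(u^2+\mathbf 1_{i=1})\,\xi(u/n),\qquad
V_i(u,\lambda):=\int_\lambda^u\big[\phi_i(y)(y-\lambda)+n^3\psi(y/n)\big]\,dy,\\
R(u,\lambda):=\frac12\sum_{i=2}^n(u_i-u_{i-1})^2+\sum_{i=1}^nV_i(u_i,\lambda).
\end{gather*}
The derivative $V_i':=\partial_uV_i$ is non-negative for $u\ge\lambda$ and non-positive for $u\le\lambda$. Hence $R\ge0$, with equality at $u\equiv\lambda$.

\begin{lemma}\label{lem:chain}
Let $\delta:=\|\nabla_uR(u,\lambda)\|_\infty$.
\begin{itemize}
\item[(a)] If $\min_iu_i\le\lambda/2$, then $\delta\ge\lambda^3/288$.
\item[(b)] $|\partial_\lambda R(u,\lambda)|\le Cn\delta$.
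\end{itemize}
\end{lemma}

\begin{proof}
Put $e_i:=u_{i-1}-u_i$ for $2\le i\le n$, and $e_1=e_{n+1}=0$. Then $\partial_iR=e_{i+1}-e_i+V_i'(u_i)$. Comparing signs, we see that
\begin{equation}\label{eq:max}
|V_i'(u_i)|\le\delta\quad\text{if } u_i=\max_lu_l\ge\lambda\ \text{ or }\ u_i=\min_lu_l\le\lambda .
\end{equation}
We also have $|V_i'(u)|\ge u^2|u-\lambda|$ for $|u|\le2n$, and $|V_i'(u)|\ge n^3$ otherwise.

(a) Suppose that $\delta<\lambda^3/288$. By \eqref{eq:max}, every $u_l$ exceeds $-\lambda/2$. Put $W_l:=-V_l'(u_l)$. Then $W_l\ge0$ if $u_l\le\lambda/2$, and $W_l\ge\lambda^3/32$ if $u_l\in[\lambda/4,\lambda/2]$. If $u_1\le\lambda/2$, then $e_2\ge W_1-\delta\ge\lambda/2-\delta>\lambda/8$.

Whether or not $u_1\le\lambda/2$, there is thus a first index $i\ge2$ with $u_i\le\lambda/2$, and $e_i>0$. Let $j\ge i$ be the first index with $e_{j+1}\le0$. For $i\le l\le j$, writing $e^+=\max\{e,0\}$, we have
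\[
e_l^2-(e_{l+1}^+)^2\le2e_l(e_l-e_{l+1}^+)\le2e_l(\delta-W_l).
\]
Summing from $l$ to $j$ gives
\begin{equation}\label{eq:run}
e_l^2+2\sum_{l'=l}^je_{l'}W_{l'}\le2\delta(e_l+u_l-u_j)\le2\delta(e_l+\lambda).
\end{equation}
If $e_l>\lambda/8$, then \eqref{eq:run} gives $e_l\le18\delta<\lambda/8$, which is absurd. Hence $e_l\le\lambda/8$ for $i\le l\le j$. This excludes the case $u_1\le\lambda/2$, so $u_{i-1}>\lambda/2$.

Next, $W_j\le\delta-e_j<\lambda^3/32$ forces $u_j<\lambda/4$. The sequence therefore descends from above $\lambda/2$ to below $\lambda/4$ in steps of at most $\lambda/8$. The steps that end in $[\lambda/4,\lambda/2]$ have total length at least $\lambda/8$. Now \eqref{eq:run} with $l=i$ gives $\frac\lambda8\cdot\frac{\lambda^3}{32}\le\frac98\lambda\delta$, a contradiction.

(b) Let $I(u):=\int_\lambda^uy^2\xi(y/n)\,dy$. Then
\[
-\partial_\lambda R=\sum_{i=1}^nI(u_i)+\int_\lambda^{u_1}\xi(y/n)\,dy .
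\]
If $|u|\ge\lambda/2$, then $|I(u)|\le C|V_i'(u)|$. Indeed, $|I(u)|\le4u^2|u-\lambda|$ for $|u|\le2n$, and $|I(u)|\le Cn^3$ always. If some $|u_i|<\lambda/2$, then $|I(u_i)|\le\lambda^3\le288\delta$ by (a). Since $I$ is monotone and $I(\lambda)=0$, applying these bounds at the extreme coordinates with \eqref{eq:max} yields $|I(u_i)|\le C\delta$ for all $i$.

Similarly, the last integral is at most $C|V_1'(u_1)|$ in absolute value. Summation by parts gives
\[
|V_1'(u_1)|\le\sum_i|V_i'(u_i)|\le\sum_i\operatorname{sign}(u_i-\lambda)\,\partial_iR\le n\delta . \qedhere
\]
\end{proof}

We now stretch each link into $N$ links. For $y=(y_0,\dots,y_{(n-1)N})$, put $u_i:=y_{(i-1)N}$. Put $\bar y_j:=y_j$ if $N$ divides $j$, and $\bar y_j:=\sqrt N\,y_j$ otherwise. Define
\[
\tilde R(y,\lambda):=\frac N2\sum_{j=1}^{(n-1)N}(\bar y_j-\bar y_{j-1})^2+\sum_{i=1}^nV_i(u_i,\lambda).
\]
This function has minimum $0$, attained at $\bar y\equiv\lambda$. Its quadratic part has a Hessian of norm at most $4N^2$. We claim that
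\begin{equation}\label{eq:lift}
\|\nabla_uR(u,\lambda)\|_\infty\le3\|\nabla_y\tilde R(y,\lambda)\| .
\end{equation}
To see this, let $\omega_j:=N(\bar y_{j-1}-\bar y_j)$, with $\omega_j=0$ outside the range of the sum. The average of the $\omega_j$ between $u_{i-1}$ and $u_i$ is $e_i$. At a coordinate $j$ not divisible by $N$, we have $\partial_j\tilde R=\sqrt N(\omega_{j+1}-\omega_j)$. By the Cauchy--Schwarz inequality, each of these $\omega_j$ is therefore within $\|\nabla_y\tilde R\|$ of $e_i$. At the coordinate of $u_i$, we have $\partial_j\tilde R=\omega_{j+1}-\omega_j+V_i'(u_i)$, and \eqref{eq:lift} follows.

\subsection{Proof of the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\ell:=h^{2/(q+1)}\in[h,1]$. Take $n=2$ if $p\le3$, and $n=\lceil2/\ell\rceil$ if $p>3$. Let $\Theta:=C_2n$ and $N:=\lceil4JC_2\ell/h\rceil$, where $C_2\ge1$ is an absolute constant chosen below.

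Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(0,3)$. Take independent copies $y^0,y^1,\dots$ of the variable $y$, finitely many but enough to cover the times up to $t_K$. Define
\[
\Phi(y,s):=\sum_b\tilde R\big(y^b,\chi(s/\Theta-3b)\big),\qquad
f(x;t):=\alpha\,\ell^{q+1}\,\Phi\big(O^\top x/\ell,\ t/\ell\big).
\]
Here $O$ is a matrix with orthonormal columns, and $\alpha>0$ will depend only on $p$ and $J$.

\emph{(a)} We have $\min f(\cdot;t)=0$ for every $t$, and $f(0;0)=0$. Near any given time, at most one copy has a non-zero time derivative of any order at that time. Lemma~\ref{lem:chain}(b) and \eqref{eq:lift} give
\[
|\partial_s\Phi|\le(Cn/\Theta)\|\nabla_y\Phi\|\le\|\nabla_y\Phi\|
\]
when $C_2$ is large. Thus \eqref{eq:dom} holds with $Z=1$.

To bound the derivatives, write $V_i(u,\lambda)=A_i(u)-\lambda B_i(u)+\lambda^4/12+\mathbf 1_{i=1}\lambda^2/2$, where
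\[
A_i(u)=\int_0^u\big[\phi_i(y)y+n^3\psi(y/n)\big]\,dy,\qquad B_i(u)=\int_0^u\phi_i(y)\,dy .
\]
By scaling, $|A_i^{(j)}|\le C_{(j)}n^{4-j}$ for $j\ge1$ and $|B_i^{(j)}|\le C_{(j)}n^{3-j}$ for $j\ge0$, where $C_{(j)}$ depends only on $j$.

Consider the part of $\Phi$ formed by the potentials $V_i$. Its pure space derivative of order $j\ge2$ is a diagonal tensor, so its norm is at most $C_{(j)}n^{4-j}$. A derivative of total order $j$ that includes a time derivative has at most $n$ non-zero summands. Each is at most $C_{(j)}n^{3-j}$, because every time derivative contributes a factor $O(1/n)$. Since $\ell^{q+1}=h^2$, we obtain
\[
\|\nabla^jf\|\le\alpha C_{(j)}\ell^{q+1-j}n^{4-j}+\mathbf 1_{j=2}\cdot4\alpha(hN/\ell)^2\quad(j\ge2),\qquad
|\nabla_tf|\le C\alpha\ell^qn^3 .
\]
Here $hN/\ell\le CJ$. If $p\le3$, then $n=2$ and $\ell^{q+1-j}\le1$ for $j\le p+1$. If $p>3$, then $q=3$ and $2\le n\ell\le3$. In both cases, a small $\alpha$ makes these bounds at most $1$ for $j\le p+1$.

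\emph{(b)} Since $V_i'(0)=0$ for $i\ge2$, the function $\tilde R$ has the following property: if only the first $\iota$ coordinates of $y$ are non-zero, then only the first $\iota+1$ coordinates of $\nabla_y\tilde R$ are non-zero. In addition, $\tilde R$ and $\nabla_y\tilde R$ vanish at $(y,\lambda)=(0,0)$.

We choose the columns of $O$ while the algorithm runs. Call copy $b$ \emph{started} in round $k$ if $t_k>3b\Theta\ell$. Before answering a query, fix the next column of every started copy that still has an unfixed column. Choose it orthogonal to all previously fixed columns and to all queries and predictions so far, including the present query. After the prediction $x_{K|K-1}$, fix the remaining columns by the same rule. This is possible when $d$ exceeds the number of columns plus $(J+1)(K+1)$. By the property above, every answer depends only on columns that are already fixed. All answers are therefore those of the final function $f$.

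Suppose that $t_k/(\Theta\ell)-3b\in[1,2]$, so that copy $b$ has $\lambda=1$. When $x_{k|k-1}$ is chosen, at most $2J\Theta\ell/h\le(n-1)N$ columns of this copy have been fixed. Its last column is thus orthogonal to $x_{k|k-1}$, which means that $u_n=0$. Lemma~\ref{lem:chain}(a) and \eqref{eq:lift} give
\[
\|\nabla_xf(x_{k|k-1};t_k)\|\ge\alpha\ell^q/864 .
\]
Since $\Theta\ell\ge2h$, every period of length $3\Theta\ell$ contains at least $\Theta\ell/(2h)$ such rounds. They make up at least one seventh of the first $K$ rounds when $K$ is large. As $\ell^q=h^{2q/(q+1)}$, the proof is complete.
\end{proof}

\section{Summary \& Future Directions}
Under the domination condition \eqref{eq:dom}, we improved the average gradient norm of first-order tracking from $O(h)$ to $O(h^{4/3})$ with bounded third derivatives, and to $O(h^{3/2})$ with bounded fourth derivatives. These three rates are optimal in their classes, and no further finite order of smoothness improves the last one.

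Our guarantees concern time averages, and we have not optimized the constants in BS or tested the algorithms numerically. The lower bound covers deterministic algorithms, in a dimension that grows with $K$. It remains open whether randomization changes the exponents, and whether $O(h^{3/2})$ can be reached using only gradients of the current objective.

\appendix
\section{Technical Lemma}
\begin{lemma}\label{lem:model}
Suppose that $\|\nabla^4F\|\le\Lambda$. Let $\hat F$ be the cubic interpolant of $F$ in $t$ at the times $t^*-i\tau\ge0$, $i=1,\dots,4$. Then, for $|t-t^*|\le4\tau$ and $0\le j\le4$,
\[
\|\nabla^j(\hat F-F)(x,t)\|\le C\Lambda\tau^{4-j}.
\]
\end{lemma}

\begin{proof}
Fix $(x,t)$ with $|t-t^*|\le4\tau$. The interpolation reproduces polynomials of total degree three, so we may subtract from $F$ its cubic Taylor polynomial at $(x,t)$. We then have $\|\nabla^lF\|\le C\Lambda\tau^{4-l}$ for $0\le l\le4$, both at $(x,t)$ and at the four points $(x,t^*-i\tau)$. The $l$th derivative of each Lagrange basis polynomial is $O(\tau^{-l})$ at $t$. The claim follows from the Leibniz rule.
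\end{proof}

\end{document}
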